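# Kissing Numbers and Nearest-Neighbor Classification under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor classification labels an object by a vote among the most similar known objects. In Euclidean space it works for every distribution, because only boundedly many points can share a nearest neighbor. For polygonal curves under the Fréchet distance there is no such bound. We ask how many curves can crowd around *one given* curve, and whether the crowding defeats classification.

If the given curve has $m$ proper vertices and its close neighbors have no more, their number is bounded. In the plane the maximum is exactly $7^m-1$. In three dimensions the analogous formula $13^m-1$ fails: 169 line segments can share a nearest neighbor. If the neighbors have $s$ spare vertices and lie at distance $r\to0$, their maximum number in dimension at least two is $\Theta(r^{-s/2})$ for even $s$ and $\Theta(r^{-(s-1)/2}\log(1/r))$ for odd $s$. This also gives tight covering numbers for Fréchet balls. Despite this growth, the $k$-nearest-neighbor rule is consistent for every distribution on polygonal curves. On smooth curves its error can be arbitrarily close to one.

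## 1 Introduction

The question of how many equal balls can touch another one goes back to Newton and Gregory. Its answer in $\mathbb R^d$, the kissing number $\psi_d$, is also the largest number of points that can share a nearest neighbor. The first values are $\psi_1=2$, $\psi_2=6$ and $\psi_3=12$. Stone [17] used a bound of this kind to prove that the $k$-nearest-neighbor ($k$-NN) rule in $\mathbb R^d$ approaches the best possible error under every distribution.

**Motivation for studying kissing numbers of curves.** In his thesis on coresets, Rohde [15] uses kissing numbers to tell the Fréchet distance apart from the Euclidean one. He suggests the bound $\psi_d^m$ for curves with $m$ vertices. No bound in terms of $d$ and $m$ alone can hold for $m\ge4$: an example of Driemel, Krivošija and Sohler [6] surrounds a segment by arbitrarily many curves with four vertices. In that example, however, the central curve is simpler than its neighbors. So we ask for the kissing number of an individual curve, and whether Stone's theorem survives for curves.

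**The curves we consider.** Let $\Delta_m$ be the set of polygonal curves in $\mathbb R^d$ with at most $m\ge 2$ vertices, under the continuous Fréchet distance $d_F$. A vertex sequence is *reduced* if no interior vertex lies on the segment between its two neighbors. Deleting such vertices gives every polygonal curve a reduced sequence.

**The quantities of interest.** A set of curves different from $\sigma$ *shares $\sigma$ as a nearest neighbor* if any two distinct members satisfy
$$d_F(\tau,\tau')\ge\max\{d_F(\tau,\sigma),d_F(\tau',\sigma)\}.$$
Let $B_m(\sigma,r)=\{\tau\in\Delta_m: d_F(\sigma,\tau)\le r\}$. We study three quantities.

- For reduced $\sigma$ with exactly $m$ vertices, the *local kissing number* is the limit, as $r\to0$, of the largest size of such a set in $B_m(\sigma,r)$. Its supremum over $\sigma$ is $\kappa_{d,m}$.
- $\operatorname{kiss}_m(\sigma,r)$ is the largest size of such a set in $\Delta_m$ whose members have distance exactly $r$ from $\sigma$.
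- $\operatorname{cov}_m(\sigma,r,\varepsilon)$ is the least number of sets of diameter at most $\varepsilon r$ that cover $B_m(\sigma,r)$.

For $\varepsilon<1$ we have $\operatorname{kiss}_m(\sigma,r)\le\operatorname{cov}_m(\sigma,r,\varepsilon)$. Constants in asymptotic notation may depend on $d$, $m$ and $\varepsilon$.

### 1.1 Main Results

The first result shows that a bound exponential in $m$ holds locally, and it determines the best such bound on the line and in the plane.

**Theorem 1.** *For all $d\ge1$ and $m\ge2$,*
$$(\psi_d+1)^m-1\le\kappa_{d,m}\le 3^{dm}-1 .$$
*The lower bound is exact for $d\le2$, so $\kappa_{1,m}=3^m-1$ and $\kappa_{2,m}=7^m-1$. It is never exact for $d=3$, where*
$$\kappa_{3,m}\ge170^{\lfloor m/2\rfloor}\,13^{m\bmod 2}-1.$$

Next we allow the neighbors more vertices than the central curve needs. Each pair of spare vertices contributes one power of the ratio of length to radius, and an unpaired one contributes a logarithm. For $\Lambda\ge2$ put
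$$w_s(\Lambda)=\Lambda^{\lfloor s/2\rfloor}(\log_2\Lambda)^{s\bmod 2}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *Let $\sigma$ be reduced, with $l\le m$ vertices and length $L>0$. For $d\ge2$, both $\operatorname{kiss}_m(\sigma,r)$ and $\operatorname{cov}_m(\sigma,r,\varepsilon)$ are $\Theta(w_{m-l}(L/r))$ as $r\to0$. For $d=1$ the same holds without the logarithmic factor. Here the constants may depend on $\sigma$.*
2. *If $\sigma\in\Delta_m$ has length at most $\Lambda r$, with $\Lambda\ge2$, then $\operatorname{cov}_m(\sigma,r,\varepsilon)=O(w_{m-2}(\Lambda))$, uniformly in $\sigma$ and $r$. For $d\ge2$ segments attain this bound.*

Finally, the crowding does not harm classification, even without any bound on the number of vertices. The restriction to polygonal curves cannot be dropped.

**Theorem 3.** *Let $k_n\to\infty$ and $k_n/n\to0$, and consider the $k_n$-NN rule under $d_F$ with $n$ samples.*

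1. *For every Borel distribution of labeled polygonal curves in $\mathbb R^d$, its error probability converges to the Bayes error.*
2. *For every $\gamma\in(0,1)$ there is a distribution of labeled $C^\infty$ curves in the plane, not depending on $(k_n)$, with Bayes error $0$ and error probability at least $1-\gamma-o(1)$.*

### 1.2 Related Work

Our starting point is the thesis of Rohde [15]. Its Section 3.1 states that at most $\psi_d^2$ segments can share a nearest neighbor. This needs correcting, because a neighbor may keep one endpoint in place: already on the line there are eight neighbors. Segments are governed by the kissing number of a product of two balls. Zong [20] proved a product formula for kissing numbers when one factor has dimension at most two, which settles segments for $d\le2$. Talata [19] constructed convex bodies in all higher dimensions for which the formula fails. Theorem 1 extends the planar value to all $m$, and it shows that the formula fails for two ordinary three-dimensional balls. We know of no earlier example with balls.

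The closest work to Theorem 2 is that of Conradi, Driemel and Kolbe [5]. They cover Fréchet balls by rounding and enumerating the $m-1$ edge lengths. In our notation this gives $O(\Lambda^{m-1})$ sets, against $O(\Lambda^m)$ for the grids in [15]. They also extend the example of [6] to lower bounds on the doubling dimension. Theorem 2 lowers the exponent to $\lfloor m/2\rfloor-1$ and is tight, including the logarithm. Our lower bound takes its short backward edges from [6]. The simple structure of Fréchet matchings between curves with long edges, which underlies Section 3.1, was used algorithmically by Gudmundsson et al. [9].

For classification in metric spaces we rely on a covering condition of Preiss [14], stated below as Theorem 7. For complete separable spaces it is known to characterize universal consistency [12]. Covering conditions of this type can be destroyed by a bi-Lipschitz change of metric [11], so comparing $d_F$ with a norm up to constant factors does not suffice. To our knowledge the condition has not been examined for the Fréchet distance. Our negative example carries an idea of Preiss [13] from Hilbert space over to curves; see also [3] and [4, Section 2].

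## 2 Preliminaries

We fix notation for curves and then state the two outside theorems that we use.

### 2.1 Curves and the Fréchet Distance

We write $|\cdot|$ for the Euclidean norm, and $\|z\|=\max_i|z_i|$ for $z\in(\mathbb R^d)^m$. A tuple $\tau\in(\mathbb R^d)^m$ also denotes the curve on $[1,m]$ that has $\tau(i)=\tau_i$ and is affine in between. Vertices may repeat, so every curve in $\Delta_m$ has such a tuple.

**Definition 4** (Fréchet distance, cf. [1]). A *matching* of two curves is a continuous path through the product of their parameter intervals, non-decreasing in both coordinates, from the pair of initial parameters to the pair of final ones. Its *width* is the largest distance between matched points. The distance $d_F$ is the infimum of the widths. Curves at distance zero are identified.

For polygonal curves the infimum is attained [1]. The distance between two affinely moving points is convex, which gives the following.

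**Observation 5.** *Suppose a non-decreasing sequence of parameter pairs involves every vertex of $\tau$ and of $\tau'$. Then $d_F(\tau,\tau')$ is at most the largest distance at one of these pairs. In particular, $d_F(\tau,\tau')\le\|\tau-\tau'\|$ for tuples of equal length.*

### 2.2 Kissing Numbers of Normed Spaces

The *Hadwiger number* $H(N)$ of a norm $N$ is the largest number of unit vectors with pairwise distances at least $1$.

**Theorem 6** (Hadwiger [10], Grünbaum [8], Zong [20]; cf. [18, Section 2.1]). *A norm on $\mathbb R^p$ has $H(N)\le3^p-1$. A norm on $\mathbb R^2$ whose unit ball is not a parallelogram has $H(N)=6$. If $N(x,y)=\max\{N_1(x),N_2(y)\}$ and one factor has dimension at most two, then $H(N)+1=(H(N_1)+1)(H(N_2)+1)$.*

We also use the standard volume bound: in a $p$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/t)^p$ points with pairwise distances at least $t$.

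### 2.3 The $k$-NN Rule

Let $\Omega$ be a separable metric space, with a Borel distribution on $\Omega\times\{0,1\}$. Given $n$ independent samples, the $k$-NN rule predicts the label of a fresh sample by a majority vote among its $k$ nearest samples. Distance ties are broken uniformly at random. The *Bayes error* is the least error probability of any measurable classifier.

**Theorem 7** ([14, 2, 3]; direct proof in [4]). *Suppose $\Omega$ is a countable union of sets $Q$, each with a number $M$ such that the following holds. Every finite family of closed balls with centers in $Q$ has a subfamily that covers all the centers and covers no point of $\Omega$ more than $M$ times. If $k_n\to\infty$ and $k_n/n\to0$, then the error probability of the $k_n$-NN rule converges to the Bayes error for every distribution.*

## 3 Nearest Neighbors among Curves

We first describe the Fréchet distance near a reduced curve. The three theorems then follow in turn.

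### 3.1 Why the Fréchet Distance Is Locally Almost a Norm

Fix a reduced $\sigma$ with $l$ vertices, and let $U_r=\{\tau\in(\mathbb R^d)^l:\|\tau-\sigma\|\le r\}$. When two curves of $U_r$ are matched, the only real decision at a corner is which of them turns first. The next definition records the cost of both choices.

**Definition 8.** For a unit vector $e$ let $\delta(y,e)=\min_{u\ge0}|y-ue|$. Let $r$ be small and $\tau,\tau'\in U_r$. Put $D^1(y)=D^l(y)=|y|$. For $1<i<l$ put
$$D^i(y)=\min\Big\{\max\{\delta(y,e_i),\delta(y,e'_{i-1})\},\ \max\{\delta(-y,e_{i-1}),\delta(-y,e'_i)\}\Big\},$$
where $e_j$ and $e'_j$ are the unit directions of the $j$-th edges of $\tau$ and $\tau'$. Finally, let
$$D_{\tau,\tau'}(z)=\max_iD^i(z_i),\qquad N=D_{\sigma,\sigma}.$$

Note that $D_{\tau,\tau'}(az)=aD_{\tau,\tau'}(z)$ for $a\ge0$.

**Proposition 9.** *There are $r_1>0$ and $K\ge1$ such that for all $\tau,\tau',\rho,\rho'\in U_{r_1}$ and all $z$:*

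- (a) $d_F(\tau,\tau')=D_{\tau,\tau'}(\tau'-\tau)$;
- (b) *$N$ is a norm, and* $N(z)\le\|z\|\le KN(z)$;
- (c) $|D_{\tau,\tau'}(z)-D_{\rho,\rho'}(z)|\le K N(z)\max\{\|\tau-\rho\|,\|\tau'-\rho'\|\}$.

*Proof.* For $l=2$ we have $D_{\tau,\tau'}=\|\cdot\|$ and all claims are clear. Let $l\ge3$, so that edge lengths are bounded away from zero near $\sigma$.

(a) Fix an interior index $i$ and let $y=\tau'_i-\tau_i$. Lemma 11 below, applied in both directions, shows that an optimal matching contains pairs $(i,i+u)$ and $(i+v,i)$ with $|u|,|v|<1/2$. By monotonicity, either $u\le0\le v$ or $v\le0\le u$.

In the first case, the difference vectors at these pairs are $y$ minus a non-negative multiple of $e'_{i-1}$ and of $e_i$, respectively. So the width is at least the first maximum in $D^i(y)$. The second case gives the second maximum. Together with the endpoints, this proves "$\ge$".

Conversely, take the better case at each $i$, and choose $u,v$ to attain the two values of $\delta$. The nearest point to $\pm y$ on a ray from the origin has norm at most $|y|\le2r_1$. Hence $|u|,|v|<1/2$ if $r_1$ is small. The chosen pairs therefore form a non-decreasing sequence, and Observation 5 gives "$\le$".

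(b), (c) The same bound on the nearest point gives $|\delta(y,e)-\delta(y,f)|\le|y|\,|e-f|$. Edge directions are Lipschitz functions on $U_{r_1}$. This proves (c) with $\|z\|$ in place of $N(z)$. With (a), it follows that
$$N(z'-z)=\lim_{t\downarrow0}\frac{d_F(\sigma+tz,\sigma+tz')}{t},$$
so $N$ satisfies the triangle inequality. By its definition, $N$ is symmetric and at most $\|\cdot\|$.

If $N(z)=0$, then $z_1=z_l=0$, and for each interior $i$ one of $\pm z_i$ lies on both rays spanned by the adjacent edge directions of $\sigma$. These directions differ because $\sigma$ is reduced, so $z_i=0$. Thus $N$ is a norm. Equivalence of norms gives the remaining claims after enlarging $K$. ∎

We will compare neighbors whose distances from a curve have very different magnitudes. For this we need an error proportional to the *smaller* distance. The following is a version for curves of the "bow-and-arrow" inequality for norms, cf. [7].

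**Proposition 10.** *Let $\eta>0$ and $r\le\min\{r_1,\eta/(5K^2)\}$. Let $\rho$, $\tau=\rho+az$ and $\tau'=\rho+a'z'$ lie in $U_r$, where $N(z)=N(z')=1$ and $a\ge a'>0$. Then*
$$d_F(\tau,\tau')\le d_F(\rho,\tau)-a'\big(1-\eta-N(z-z')\big).$$

*Proof.* Let $\pi=\rho+a'z$. It lies in $U_r$ by convexity. Also $\|\pi-\rho\|\le Ka'$ and $a\le2r$. We have
$$d_F(\pi,\tau)=(a-a')D_{\pi,\tau}(z)\le(a-a')D_{\rho,\tau}(z)+K^2aa', \tag{I}$$
$$(a-a')D_{\rho,\tau}(z)\le d_F(\rho,\tau)-a'(1-Kr), \tag{II}$$
$$d_F(\pi,\tau')=a'D_{\pi,\tau'}(z'-z)\le a'\big(N(z-z')+2Kr\big). \tag{III}$$
Each line uses Proposition 9(a) and (c). In (I) we compare with $D_{\rho,\tau}$, and in (II) and (III) with $N$. Now apply the triangle inequality through $\pi$. The error terms total at most $(2K^2+3K)ra'\le\eta a'$. ∎

**Deferred lemma.**

**Lemma 11.** *There are $C\ge1$ and $r_0>0$, depending on $\sigma$, with the following property. Let $\rho\in U_{r_0}$ and $\tau\in(\mathbb R^d)^m$ have a matching of width at most $r\in(0,r_0]$. Then the matching contains pairs $(u_i,j_i)$, with integers $1=j_1<\dots<j_l=m$, such that*
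$$|u_i-i|\le Cr<1/2\qquad\text{and}\qquad|\rho_i-\tau_{j_i}|\le Cr.$$

*Proof.* For $i=1$ and $i=l$ take the ends of the matching. This settles $l=2$, so let $l\ge3$. There are $\beta,L'>0$ such that, for $\rho$ near $\sigma$, every interior $\rho_i$ has distance at least $\beta$ from the segment $\overline{\rho_{i-1}\rho_{i+1}}$, and all edge lengths lie in $[\beta,L']$. Put $C=1+3(1+L')/\beta$, and choose $r_0$ so small that also $Cr_0<\min\{1,\beta\}/2$.

Let $h=3r/\beta$ and let $i$ be interior. Suppose no vertex of $\tau$ is matched into $[i-h,i+h]$. Then $\rho(i-h),\rho_i,\rho(i+h)$ are matched to three points in order on one edge of $\tau$. So $\rho_i$ is within $2r$ of the segment from $\rho(i-h)$ to $\rho(i+h)$. But this segment is the image of $\overline{\rho_{i-1}\rho_{i+1}}$ under scaling by $h$ about $\rho_i$, so its distance from $\rho_i$ is at least $h\beta=3r$. This is a contradiction.

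We obtain $(u_i,j_i)$ with $|u_i-i|\le h$ and $|\rho_i-\tau_{j_i}|\le r+hL'\le Cr$. The $j_i$ are non-decreasing. They are distinct, since $j_i=j_{i+1}$ would give $|\rho_i-\rho_{i+1}|\le2Cr<\beta$. ∎

### 3.2 Neighbors without Spare Vertices

Call a finite set $Z\subset(\mathbb R^d)^m$ a *code* if it contains $0$, its other elements have $\|z\|=1$, and $\|z-z'\|\ge1$ for all distinct $z,z'\in Z$. Cartesian products of codes are codes.

*Proof of Theorem 1.* **Upper bounds.** Let $\sigma$ be reduced with $m$ vertices, and let $N$ be its norm. By compactness there is an $\eta\in(0,1)$ such that at most $H(N)$ unit vectors can have pairwise distances at least $1-\eta$.

By Lemma 11 with $l=m$, the tuples of all curves in $B_m(\sigma,r)$ lie in $U_{Cr}$. So for small $r$ we may apply Proposition 10 with $\rho=\sigma$. If $\tau=\sigma+az$ and $\tau'=\sigma+a'z'$ share $\sigma$ as a nearest neighbor, then $d_F(\tau,\tau')\ge d_F(\sigma,\tau)$ forces $N(z-z')\ge1-\eta$. Hence the local kissing number is at most $H(N)\le3^{dm}-1$.

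Now let $d=2$. We have $N(z)=\max_iN_i(z_i)$ for planar norms $N_i$, and $N_1,N_m$ are Euclidean. For interior $i$, Definition 8 gives $N_i(y)=|y|$ whenever $\langle y,e_{i-1}\rangle$ and $\langle y,e_i\rangle$ have opposite signs. Such $y$ form a non-empty open cone, as $e_{i-1}\ne e_i$. So the boundary of each unit ball contains a circular arc, and none is a parallelogram. Repeated use of Theorem 6 gives $H(N)=7^m-1$.

**Lower bounds.** Let $Z$ be a code. Choose a unit vector $e$ that is orthogonal to none of the non-zero differences $z_i-z'_i$ with $z,z'\in Z$. The zigzag curve with vertices $\sigma_i=(-1)^ie$ is reduced.

For small $r$, the edge directions of $\sigma+rz$ and $\sigma+rz'$ are alternately close to $e$ and to $-e$. So if $y=r(z'_i-z_i)\neq0$, each of the two maxima in $D^i(y)$ contains a term $\delta(\pm y,f)$ with $\langle\pm y,f\rangle<0$. Such a term equals $|y|$. Therefore
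$$d_F(\sigma+rz,\sigma+rz')=r\|z-z'\|,$$
and $\kappa_{d,m}\ge|Z|-1$.

The origin together with a kissing configuration is a code of size $\psi_d+1$ in $\mathbb R^d$. Lemma 12 provides a code of size $170$ in $(\mathbb R^3)^2$. Taking products finishes the proof. ∎

**Deferred lemma.** The construction below places a wavy ring on the sphere that has room for "$26/5$" points. It then uses the pairing $i\mapsto5i$, in the manner of Shannon's code for the pentagon [16].

**Lemma 12.** *There is a code of size $170$ in $(\mathbb R^3)^2$.*

*Proof.* Call two points *far* if their distance is at least $1$. We measure angles in degrees and use stereographic coordinates on the unit sphere:
$$S(R,\theta)=\frac{(2R\cos\theta,\ 2R\sin\theta,\ R^2-1)}{R^2+1}.$$
The squared distance between $S(R,\theta)$ and $S(R',\theta')$ is
$$\frac{4\,(R^2+R'^2-2RR'\cos(\theta-\theta'))}{(1+R^2)(1+R'^2)}.$$
So the two points are far exactly if
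$$8\cos(\theta-\theta')+RR'+\frac1{RR'}\le3\Big(\frac R{R'}+\frac{R'}R\Big). \tag{IV}$$
The right side is at least $6$. Also, $S(R,\theta)$ is far from both poles if $1/\sqrt3\le R\le\sqrt3$. For two radii in this range we have $RR'+1/(RR')\le10/3$, so (IV) holds whenever $\cos(\theta-\theta')\le\cos72^\circ<1/3$.

Let $X$ consist of the origin, both poles, and the five points $S(1/\sqrt3,72j)$. These eight points are pairwise far.

Let $t_0=0$ and take $t_1,\dots,t_{13}$ from the table. Its last row gives, rounded up,
$$\Phi_n=8\cos(72-t_n+t_{n-1})+P_n+1/P_n,\qquad P_n=3\cos t_{n-1}\cos t_n .$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $t_n$ | 1.4 | 2.8 | 4.3 | 5.9 | 7.6 | 9.5 | 11.6 | 14 | 16.8 | 20.2 | 24.4 | 29.5 | 36 |
| $\Phi_n$ | 5.990 | 5.987 | 5.994 | 5.996 | 5.993 | 5.997 | 5.993 | 5.991 | 5.987 | 5.986 | 5.977 | 5.938 | 5.904 |

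Extend $t$ to an increasing sequence on $\mathbb Z$ by $t_{-n}=-t_n$ and $t_{n+26}=t_n+72$. Put $R_n=\sqrt3\cos t_n$ for $|n|\le13$, and extend this with period $26$. The ring consists of the points
$$p_i=S(R_{5i},t_{5i}),\qquad i\in\mathbb Z_{26}.$$

*Every $p_i$ is far from all of $X$.* This is clear for the origin and the poles. For $R'=1/\sqrt3$, condition (IV) reduces to $\sqrt3\cos(\theta-\theta')\le R$. It holds because, for $|n|\le13$, no multiple of $72$ is closer to $t_n$ than $0$.

*The points $p_i$ and $p_{i+j}$ are far for $5\le j\le21$.* Put $n=5i$. For $6\le j\le20$, the difference $t_{n+5j}-t_n$ lies in $[72,288]$, which suffices. For $j=5$, the radii are $R_n$ and $R_{n+25}=R_{n-1}$, and the angles differ by $72-t_n+t_{n-1}$. By symmetry and periodicity, the left side of (IV) is then one of the tabulated values, all of which are below $6$. The case $j=21$ is the case $j=5$ with the two points exchanged.

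In particular, $Y=\{p_0,p_5,p_{10},p_{15},p_{20}\}$ is pairwise far. Define
$$Z=(X\times X)\cup(X\times Y)\cup(Y\times X)\cup\{(p_i,p_{5i}):i\in\mathbb Z_{26}\}.$$
Two elements of different parts have a coordinate in which one lies in $X$ and the other on the ring, so they are far in that coordinate. Within each of the first three parts, distinct elements are clearly far in some coordinate. In the last part, the first coordinates are far unless the indices differ by $\pm1,\dots,\pm4$. In that case the second indices differ by $\pm5,\pm10,\pm15$ or $\pm20$, so the second coordinates are far. Thus $Z$ is a code of size $64+40+40+26=170$. ∎

### 3.3 Neighbors with Spare Vertices

A spare vertex may sit anywhere along $\sigma$. But if it is far from both adjacent vertices, it can slide a long way without moving the curve much. We make this precise by recording each vertex as a position on $\sigma$ and an offset.

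**Definition 13.** Let $\bar\sigma$ be the arc-length parametrization of a polygonal curve $\sigma$, with vertices at positions $b_1\le\dots\le b_l$. Insert $s$ further positions, called *free*, between the first and the last, to get $x_1\le\dots\le x_{l+s}$. If $|y_j|\le B$ for all $j$, the curve with vertices $\bar\sigma(x_j)+y_j$ is an *$(s,B)$-perturbation* of $\sigma$.

Lemma 14 below splits the $(s,B)$-perturbations of a curve of length at most $\Lambda$ into $O(w_s(\Lambda))$ classes of diameter at most $\varepsilon$.

*Proof of Theorem 2.* **Upper bound in part 2.** Scale so that $r=1$, and let $\tau\in B_m(\sigma,1)$. From an optimal matching take its two ends and one pair for each interior vertex of either curve. In their order along the matching, these pairs exhibit $\tau$ as an $(m-2,1)$-perturbation of $\sigma$. Apply Lemma 14. Tightness will follow from part 1 with $l=2$.

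**Upper bound in part 1.** Let $r\le r_0$ and $\tau\in B_m(\sigma,r)$. Apply Lemma 11 with $\rho=\sigma$. Choose parameters $v_1\le\dots\le v_m$ of $\sigma$ matched to the vertices of $\tau$, with $v_{j_i}=u_i$. Replace $v_{j_i}$ by $i$. For $j_i<j<j_{i+1}$, replace $v_j$ by the nearest number in $[i,i+1]$. No parameter changes by more than $Cr$, so afterwards $|\tau_j-\sigma(v_j)|\le(1+CL)r$. After scaling by $1/r$, the curve $\tau$ is an $(m-l,B)$-perturbation with $B=1+CL$. Apply Lemma 14 with $\Lambda=L/r$.

For $d=1$, do the same with a reduced tuple of $\tau$. A free position cannot have gaps longer than $2B$ on both sides, since its vertex would then lie between its neighbors. So an edge of $\sigma$ with $q$ free positions has at most $\lfloor q/2\rfloor+1$ such long gaps, and the sum of all its gaps is known. Hence there are $O(\Lambda^{\lfloor q/2\rfloor})$ choices for these positions, up to any fixed precision. Multiplying over the edges, rounding the offsets and using Observation 5 gives $O(\Lambda^{\lfloor(m-l)/2\rfloor})$ classes.

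**Lower bound in part 1.** Let $s=m-l$. If $d=1$ and $s$ is odd, decrease $s$ by one. For $s=0$, one translate of $\sigma$ suffices. Otherwise scale so that $r=1$, and choose coordinates in which the first edge of $\sigma$ runs from $(0,0)$ to $(E,0)$. Here $E=\Theta(L/r)$ is large. We modify this edge as follows.

- Choose a set $T$ of $\lfloor s/2\rfloor$ multiples of $3$ in $[E/4,E/2]$. For each $t\in T$, in increasing order, insert the vertices $(t+1,0)$ and $(t-1,0)$.
- If $s$ is odd, also choose a power of four $a\in[1,E/8]$. Replace the first vertex by $(0,-1)$, and insert $(a,1)$ directly after it.

There are $\Omega(w_s(E))$ choices. Each gives a curve in $\Delta_m$, and Observation 5 shows that it is within distance $1$ of $\sigma$: match $(t\pm1,0)$ to $(t,0)$, and $(a,1)$ to $(a,0)$.

Suppose the curves $\tau,\tau'$ from two different choices have a matching of width less than $1$. Up to its last inserted vertex, $\tau$ has first coordinate at most $E/2+1$. During this part of the matching, $\tau'$ therefore has not reached $(E,0)$.

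If some $t$ lies in $T\setminus T'$, the first coordinate of $\tau'$ must pass from above $t$ to below $t$. This is impossible, because it decreases only within intervals $[t'-1,t'+1]$ with $t'\in T'$, and these avoid $t$.

So $T=T'$, and we may assume $a\le a'/4$. The vertex $(a,1)$ is matched to a point of $\tau'$ with first coordinate below $a+1\le a'/2$. Such a point lies on the first half of the first edge of $\tau'$, where the second coordinate is negative. This again contradicts the width.

Thus the curves have pairwise distances at least $1$. Their distance from $\sigma$ is exactly $1$: for odd $s$ by the initial points, and for even $s$ by the first argument with $\tau'=\sigma$. ∎

**Deferred lemma.**

**Lemma 14.** *Let $\sigma$ have $l$ vertices and length at most $\Lambda$, where $\Lambda\ge2$, and let $B\ge1$. Its $(s,B)$-perturbations can be split into $O(w_s(\Lambda))$ classes of diameter at most $\varepsilon$. The constant depends only on $d,l,s,B,\varepsilon$.*

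*Proof.* Let $\eta=\min\{1/4,\ \varepsilon/(1+4Bs)\}$ and $A=\lfloor\log_2\Lambda\rfloor$. Give the $j$-th gap the exponent
$$a_j=\lfloor\log_2\max\{1,x_{j+1}-x_j\}\rfloor\in\{0,\dots,A\}.$$
For free $j$ let $g_j=2^{\min\{a_{j-1},a_j\}}$. Two perturbations belong to the same class if they agree in:

- the set of free indices and all exponents;
- the *cell* $\lfloor x_j/(\eta g_j)\rfloor$ of each free position;
- the cube containing each $y_j$, in a fixed grid of cubes of diameter $\eta$.

*Diameter.* Let $(x,y)$ and $(x',y')$ be in the same class. Replacing $y$ by $y'$ moves the curve by at most $\eta$. Then replace the free positions one at a time. If $g_j=1$, this moves one vertex by at most $\eta$.

If $g_j\ge2$, consider an adjacent gap, with exponent $a$. It is originally at least $2^a$, and each of its ends moves by at most $\eta2^a$. So it is at least $g_j/2$ throughout the process. Between the two neighboring positions $\bar\sigma$ is affine. There the curves before and after the replacement have the forms $\bar\sigma+f$ and $\bar\sigma+f'$, where $f$ and $f'$ are piecewise affine and $(4B/g_j)$-Lipschitz. They agree at both ends, and $f(x_j)=f'(x'_j)$. The maximum of $|f-f'|$ is attained at $x_j$ or $x'_j$, so it is at most $4B\eta$.

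In total the curve moves by at most $\eta+4Bs\eta\le\varepsilon$.

*Number of classes.* The free indices and the offset cubes have $O(1)$ choices. Consider one edge of $\sigma$ with $q$ free positions, renumbered as $x_1,\dots,x_q$, and gap exponents $a_0,\dots,a_q$. Let gap $p$ be a longest one. It takes up at least a $1/(q+1)$ fraction of the edge, so $p$ and $a_p$ have $O(1)$ choices.

Fix all exponents, and determine the cells of $x_1,\dots,x_p$ from left to right. The cell of $x_{j-1}$, or the start of the edge if $j=1$, confines $x_j$ to an interval of length $3\cdot2^{a_{j-1}}$. This leaves $O(2^{(a_{j-1}-a_j)^+})$ cells, where $t^+=\max\{t,0\}$. For $j=p$ this is $O(1)$. Determine the cells of $x_q,\dots,x_{p+1}$ from right to left in the same way. Summing over the exponents, the edge contributes $O(\sum_pF_pF_{q-p})$ choices, where $F_0=1$ and
$$F_p=\sum_{c\in\{0,\dots,A\}^p}\ \prod_{j=1}^{p-1}2^{(c_j-c_{j+1})^+}.$$

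To bound $F_p$, cut $c$ into maximal strictly decreasing runs. There are $O(1)$ patterns of run lengths, and the product is the product over the runs of $2^{\text{first}-\text{last}}$. Summed over all its values, a run of length $1$ gives $A+1=O(w_1(\Lambda))$. A run of length $b\ge2$ gives at most
$$4\cdot2^A(A+1)^{b-2}=O(w_b(\Lambda)).$$
Since $\log^2\Lambda=O(\Lambda)$, we also have $w_bw_{b'}=O(w_{b+b'})$. Hence $F_p=O(w_p)$, the edge contributes $O(w_q)$, and the product over all edges is $O(w_s)$. ∎

### 3.4 Nearest-Neighbor Classification

#### 3.4.1 Consistency for Polygonal Curves

By Theorem 2, a curve can be the nearest neighbor of arbitrarily many others. The next proposition shows that only boundedly many of them can come from one set $U_r$, if ties are excluded. The central curve may be arbitrary.

**Proposition 15.** *Let $\sigma$ be reduced with $l$ vertices, and let $r>0$ be as in Proposition 10 for $\eta=1/4$. Let $\xi$ be any curve. If any two distinct members of a finite set $T\subset U_r$ satisfy*
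$$d_F(\tau,\tau')>\max\{d_F(\tau,\xi),d_F(\tau',\xi)\},$$
*then $|T|\le2\cdot9^{dl}$.*

*Proof.* Let $\rho\in T$ be closest to $\xi$, and put $h=d_F(\rho,\xi)$. By Proposition 9, $d_F(\tau,\tau')\le2N(\tau-\tau')$ on $U_r$.

The members with $N(\tau-\rho)\le2h$ have pairwise $N$-distances greater than $h/2$. By the volume bound there are at most $9^{dl}$ of them. If $h=0$, there is only $\rho$.

Write each remaining member as $\rho+az$ with $N(z)=1$ and $a>2h$. For two of them, with $a\ge a'$, Proposition 10 gives
$$d_F(\rho,\tau)-h\le d_F(\tau,\xi)<d_F(\tau,\tau')\le d_F(\rho,\tau)-a'\big(\tfrac34-N(z-z')\big).$$
Since $a'>2h$, we get $N(z-z')>1/4$. The volume bound again allows at most $9^{dl}$ such members. ∎

*Proof of Theorem 3, part 1.* Let $\Omega$ be the space of all polygonal curves. It is separable by Observation 5. For each $l$, the interiors of the sets $U_r$ from Proposition 15 cover all reduced tuples in $(\mathbb R^d)^l$, and countably many of them suffice. So $\Omega$ is a countable union of the corresponding compact sets $Q$ of curves.

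Take a finite family of closed balls with centers in one such $Q$. Go through it by non-increasing radius, and keep a ball if its center is not yet covered. The kept balls cover all centers. The centers of any two of them are farther apart than both radii. Hence the centers of the kept balls containing a given curve $\xi$ satisfy the hypothesis of Proposition 15. Theorem 7 applies with $M=2\cdot9^{dl}$. ∎

#### 3.4.2 Failure for Smooth Curves

*Proof of Theorem 3, part 2.* For each level $j\ge1$ choose $j$ intervals of length $1/(2j^3)$ in $[0,1]$, all pairwise disjoint. This is possible because their total length is $\pi^2/12<1$. Fix a smooth non-negative bump with maximum $1$, and let $\varphi_{j,i}$ be its copy rescaled to the $i$-th interval of level $j$. Put $r_j=c\,(3/4)^j$. For signs $\omega_{j,i}\in\{\pm1\}$ define
$$f_\omega=\sum_{j\ge1}\sum_{i=1}^j\omega_{j,i}\,r_j\,\varphi_{j,i}.$$
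The $q$-th derivative of level $j$ is $O(r_jj^{3q})$, so $f_\omega$ is smooth. For small $c>0$ it is $1$-Lipschitz. Let $\Gamma_\omega$ be its graph, traversed from left to right, and let $\Gamma_{\omega|j}$ be the graph of the sum of the first $j$ levels. Then
$$d_F(\Gamma_\omega,\Gamma_{\omega|j})\le r_{j+1}. \tag{V}$$
A point at vertical distance $t$ from a $1$-Lipschitz graph has distance at least $t/\sqrt2$ from it. So if $\omega$ and $\omega'$ differ within the first $j+2$ levels, then
$$d_F(\Gamma_\omega,\Gamma_{\omega'})\ge\sqrt2\,r_{j+2}>r_{j+1}. \tag{VI}$$

To draw a sample, choose independent uniform signs $\omega$. With probability $1-\gamma$, output $\Gamma_\omega$ with label $0$. With probability $\gamma/(j(j+1))$, output $\Gamma_{\omega|j}$ with label $1$. The curve determines the label, so the Bayes error is $0$. The first $j$ levels have $M_j=2^{j(j+1)/2}$ sign patterns, so each curve $\Gamma_{\omega|j}$ has probability
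$$\alpha_j=\frac{\gamma}{j(j+1)M_j}.$$

Fix a query $\Gamma_\omega$ and write $k=k_n$. Let $j$ be the largest index with $n\alpha_j\ge jk$. Since $k/n\to0$, it exists for large $n$ and tends to infinity.

The number of sampled copies of $\Gamma_{\omega|j}$ is binomial with mean at least $jk$. By Chebyshev's inequality it is at least $k$ with probability $1-O(1/j)$. In that event, (V) shows that all $k$ nearest samples lie within distance $r_{j+1}$ of the query.

By (VI) and the maximality of $j$, the expected number of samples with label $0$ within that distance is at most
$$\frac n{M_{j+2}}=\frac{(j+1)(j+2)}{\gamma\,2^{j+2}}\;n\alpha_{j+1}<\frac{(j+1)^2(j+2)}{\gamma\,2^{j+2}}\;k=o(k).$$
By Markov's inequality there are fewer than $k/2$ of them with probability $1-o(1)$. So the rule wrongly answers $1$ with probability $1-o(1)$, uniformly in $\omega$. Such queries have total probability $1-\gamma$. ∎

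## 4 Discussion

Spare vertices are the only source of unbounded kissing numbers near a given polygonal curve. Without them the Fréchet distance is, to first order, the explicit norm of Definition 8. With them the growth is exactly that of Theorem 2. This also explains Theorem 3. By Proposition 15, a fixed compact set of reduced tuples can contribute only boundedly many curves to a tie-free crowd, and every distribution on polygonal curves puts all but an arbitrarily small part of its mass on finitely many such sets.

Two gaps remain. The value $\kappa_{d,m}$ is determined only for $d\le2$, and we do not claim that 169 is optimal for segments in $\mathbb R^3$. The constants in Section 3.1 also deteriorate as a corner flattens or an edge shrinks, and our proof of consistency gives no rate. It would be interesting to obtain rates for distributions that rarely produce such nearly degenerate curves.
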